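# Inertial Newton Algorithms Sampling Manifolds of Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which minimizer is selected by the inertial Newton system DIN, and by the algorithm INNA, when the minimizers form a compact manifold and the viscous damping is small. Without viscous damping, almost every nearby trajectory approaches the manifold but never stops: it follows geodesics at a speed of order $t^{-1/2}$. If the geodesic flow is Anosov, for instance in negative curvature, the minimizer reached from a random initialization becomes uniformly distributed as the damping tends to zero, whatever the sharpness of the loss. On extrinsically symmetric manifolds, undamped trajectories follow round circles instead. They can also spend most of their time near strict saddle points.

## 1 Introduction

In over-parameterized problems, the minimizers of a loss function $\mathcal J:\mathbb R^P\to\mathbb R$ come in continuous families. One then wants to know not only whether an algorithm finds a minimizer, but which one. We study this question for the system DIN [1],

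$$\ddot\theta+\alpha\dot\theta+\beta\nabla^2\mathcal J(\theta)\dot\theta+\nabla\mathcal J(\theta)=0,\tag{1}$$

and for its Hessian-free discretization INNA [8].

Castera [7] proved that both methods almost surely avoid converging to strict saddles. He also showed that, at a non-degenerate minimizer, the linearization of (1) oscillates exactly when $\alpha\beta<1$ and the Hessian has an eigenvalue strictly between the two numbers $(1\pm\sqrt{1-\alpha\beta})^2/\beta^2$.

Directions tangent to a manifold of minimizers have eigenvalue zero, and the lower end of this window reaches zero as $\alpha\to0$. In this limit (1) becomes the inertial Newton method of [5], and the convergence theorems of [1, 7] no longer apply. We therefore ask: *where on a manifold of minimizers do DIN and INNA go when $\alpha$ is small or zero?*

The Newton term removes oscillations across the manifold exponentially fast. Along the manifold it acts only through curvature, as a friction that is cubic in the velocity and too weak to stop the motion. Our contributions are as follows.

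- For $\alpha=0$ we derive the effective dynamics on the manifold, and prove almost sure non-convergence together with the exact order of the speed (Theorem 3.1).
- We show that trajectories follow round circles when the second fundamental form is parallel (Theorem 3.5), and that DIN can accumulate on strict saddles from an open set of initializations (Theorem 3.6).
- Our main result is that, when the geodesic flow is Anosov, the law of the limit of DIN or INNA tends to the normalized Riemannian volume as $\alpha\to0$ (Theorem 4.1). The step-size stays fixed, and only the initialization is random.

**Related work.** The results of [7] were extended to variable and implicit dampings in [20], and to non-isolated strict saddles of DIN in [3]. These works use a viscous damping that does not vanish, and do not address which minimizer is selected. Weak damping is known to prevent convergence for some convex losses [4, 6, 21], where the set of minimizers is flat and the friction described here is absent.

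Selection among minimizers is better understood for noisy methods. Gibbs measures concentrate with a density proportional to the inverse square root of the determinant of the normal Hessian [14], and SGD with label noise drifts towards flat minimizers [17]. A dissipative mechanical system for sampling minimizers was proposed in [15]. We know of no earlier result identifying such a limit law for a deterministic optimization method.

Several of our tools are classical. Stiff potentials produce geodesic motion [23], and fast stable variables follow slow ones [12]. Section 4 uses Dolgopyat's method of standard pairs [9, 10] and Margulis's thickening argument [19]; see [24] for loss of memory under compositions of Anosov maps. Theorem 3.6 exploits a delayed loss of stability, in the spirit of [22].

**Organization.** Section 2 fixes the setting. Section 3 describes the motion along an arbitrary compact manifold of minimizers, and Section 4 proves the limit law. Technical proofs are in the appendices.

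## 2 Preliminary Discussions and Definitions

Throughout, $\mathcal J$ is $C^\infty$ and bounded below, $\beta>0$ is fixed, and $0\le\alpha<1/\beta$. In [7], DIN is written as a first-order system in $(\theta,\psi)$, and INNA is its explicit Euler scheme with step-size $\gamma$. In the variable $v=-(\alpha-1/\beta)\theta-\psi/\beta$, both read

$$\partial\theta=v-\beta\nabla\mathcal J(\theta),\qquad \partial v=-\alpha v-(1-\alpha\beta)\nabla\mathcal J(\theta).\tag{2}$$

For DIN we set $\gamma=0$ and $\partial=\mathrm d/\mathrm dt$. For INNA, time runs over $\gamma\mathbb N$, $\partial q(t)=(q(t+\gamma)-q(t))/\gamma$, and time integrals are those of the piecewise constant extensions. We treat both cases at once and write
$$b=\beta-\gamma .$$

**Assumption 1.** $M\subset\mathbb R^P$ is a compact connected smooth submanifold without boundary, of dimension $d\ge1$, made of critical points of $\mathcal J$. For each $x\in M$, the Hessian $H_x=\nabla^2\mathcal J(x)$ is positive definite on the normal space $N_xM$.

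**Assumption 2.** Either $\gamma=0$, or $\nabla\mathcal J$ is $L$-Lipschitz and $0<\gamma<\min(\beta,1/(\beta L))$.

Both assumptions are in force unless stated otherwise. For $\alpha=0$, one step of INNA has Jacobian determinant $\det(I-\gamma b\nabla^2\mathcal J)>0$. The time-$t$ maps of (2) are then local diffeomorphisms, so preimages of null sets are null.

**Definition 1.** The *basin* $\mathsf I$ of $M$ is the set of initializations $(\theta_0,v_0)$ whose trajectory for $\alpha=0$ satisfies $\operatorname{dist}(\theta(t),M)+\|v(t)\|\to0$.

Let $\mathrm{II}$ be the second fundamental form of $M$. The geodesic flow $\phi_\tau$ on $TM\subset\mathbb R^{2P}$ is generated by the field $(x,p)\mapsto(p,\mathrm{II}(p,p))$. We set

$$K(x,p)=\|\mathrm{II}(p,p)\|^2,\qquad S(x,p)=\tfrac14\nabla_pK(x,p)\in T_xM,$$

so that $\langle S(x,p),\xi\rangle=\langle\mathrm{II}(p,p),\mathrm{II}(p,\xi)\rangle$ for $\xi\in T_xM$.

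Near $M$ we write $\theta=x+n$ and $v=p+w$, with $x\in M$, $p\in T_xM$ and $y=(n,w)\in(N_xM)^2$. The triples $(x,p,y)$ form a vector bundle $\mathcal E\subset\mathbb R^{4P}$. A *parallel field* along a trajectory is a family $\xi(t)\in T_{x(t)}M$ obtained by parallel transport. For INNA, the transport is along the shortest geodesics between consecutive points $x(t)$.

## 3 Asymptotic Behavior Along a Manifold of Minimizers

### 3.1 DIN and INNA Drift Along Geodesics

#### 3.1.1 Main Non-Convergence Results

**Theorem 3.1.** *Let $\alpha=0$. The basin $\mathsf I$ is an open neighborhood of $M\times\{0\}$. It has an open subset $\mathsf I'$ of full measure on which the following holds as $t\to\infty$.*

1. *$\|v\|\asymp t^{-1/2}$, $\|\nabla\mathcal J(\theta)\|=O(t^{-1})$ and $\mathcal J(\theta)-\mathcal J(M)=O(t^{-2})$.*
2. *For every unit parallel field $\xi$, $\ \partial\langle p,\xi\rangle=-b\langle S(x,p),\xi\rangle+O(\|p\|^4)$.*
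3. *The set of accumulation points of $\theta$ is a union of complete non-constant geodesics of $M$. In particular $\theta$ does not converge.*

The leading term in item 2 depends on $M$ but not otherwise on $\mathcal J$. Non-convergence does not require compactness, as the next statement shows.

**Corollary 3.2.** *Let $\alpha=0$ and drop Assumption 1. Consider the points $\theta^\star$ near which the critical set is a manifold of positive dimension with positive definite normal Hessian. Almost no initialization gives a trajectory converging to such a point.*

*Proof.* If $\theta$ converges to a critical point, then $\partial v\to0$ and $\partial\theta-v\to0$, so $v\to0$. If $\mathcal J$ is constant near $\theta^\star$, convergence near $\theta^\star$ forces $v=0$ from some time on, which defines a null set.

Otherwise the Morse–Bott lemma gives a chart $(u,u')$ in which $\mathcal J=\mathcal J(\theta^\star)+\|u'\|^2$. In this chart, choose an embedded sphere $M$ that coincides with $\{u'=0\}$ near $\theta^\star$, and set $\widetilde{\mathcal J}=\mathcal J(\theta^\star)+\chi\operatorname{dist}(\cdot,M)^2$. Here $\chi$ takes values in $(0,1]$, equals $1$ near $\theta^\star$, and is small off the flat part of $M$.

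Then $\widetilde{\mathcal J}=\mathcal J$ near $\theta^\star$, and $\widetilde{\mathcal J}$ satisfies Assumption 1 with $\gamma\beta\|H_x\|<1$ on $M$. Under these conditions alone, the proof of Theorem 3.1 provides a null set $\mathsf X$ in which every trajectory converging to a point of $M$ eventually stays. We conclude by taking preimages of $\mathsf X$, and by covering the points $\theta^\star$ with countably many such neighborhoods. ∎

#### 3.1.2 The Rescaled System

A Taylor expansion of (2), detailed in Appendix A, gives

$$\begin{aligned}\partial x&=p+R_0,\\ \partial p&=-\alpha p+\mathrm{II}(p,p)+R_1,\\ \partial y&=(B_x+\alpha B_x')y-\big(\tfrac\gamma2\mathrm{II}(p,p),\,\mathrm{II}(p,p)\big)+R_2,\end{aligned}\tag{3}$$

where $B_x(n,w)=(w-\beta H_xn,-H_xn)$ and $B'_x(n,w)=(0,\beta H_xn-w)$. The $R_i$ are smooth in $(x,p,y,\alpha)$ and vanish to second order at $(p,y)=0$. Moreover
$$R_1,R_2=O(\|p\|\|y\|+\|y\|^2+\|p\|^3+\alpha\|p\|^2).$$

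We extend $B_x$ to $\mathbb R^{2P}$ by $-I/\beta$ on $(T_xM)^2$. These matrices are stable, which has the following consequence (Appendix A). There are $c>0$ and $C_0\ge1$ such that, if $\|\partial x\|$ and $\|E(t)\|$ are small enough, every solution of $\partial y=(B_{x(t)}+E(t))y+h$ in $\mathbb R^{2P}$ satisfies

$$\|y(t)\|\le C_0e^{-ct}\|y(0)\|+C_0\int_0^te^{-c(t-s)}\|h(s)\|\,\mathrm ds.\tag{4}$$

We compare the velocity with a reference speed $r$, and use the associated clock $\tau$:

$$\partial r=-\alpha r-r^3,\quad r(0)=r_0>0,\qquad\tau(t)=\int_0^tr,\qquad\eta=r_0+\alpha .$$

The number $\eta$ will be small. If $\alpha=0$, then $r\sim(2t)^{-1/2}$ and $\tau\sim(2t)^{1/2}$. If $\alpha>0$, then $\tau(\infty)-\tau(t)\le r(t)/\alpha$. In both cases $r\le1/\tau$.

Set $V=p/r$, $Y=y/r$ and $z=(x,V)\in TM$. For any quantity $q$,

$$\partial\Big(\frac qr\Big)=\frac{\partial q+(\alpha+r^2)q}{r\,(1-\gamma\alpha-\gamma r^2)}.\tag{5}$$

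Hence (3) becomes

$$\partial z=rG_0,\qquad\partial Y=B_xY+rG_1+\alpha G_2,\tag{6}$$

with $G_i$ smooth in $(z,Y,r,\alpha)$ up to $r=0$, and $G_2=0$ when $Y=0$. At $(Y,r,\alpha)=0$ we have
$$G_0=(V,\mathrm{II}(V,V)),\qquad G_1=-\big(\tfrac\gamma2\mathrm{II}(V,V),\mathrm{II}(V,V)\big).$$

The next two results are proved in Appendix A. Their constants do not depend on $r_0$ or $\alpha$.

**Lemma 3.3.** *Let $A>0$. If $\eta$ is small enough and $\|Y(0)\|\le1$, the following holds as long as $\|V\|\le A$.*

1. *$\|Y\|\le C_0\|Y(0)\|+O(\eta)$ and $Y=O(r+e^{-ct})$.*
2. *If $0\le\tau(t)-\tau(s)\le T$, then $z(t)=\phi_{\tau(t)-\tau(s)}(z(s))+O_T(r(s)+\alpha)$.*
3. *For every unit parallel field $\xi$,*
$$\partial\langle p,\xi\rangle=-\langle\alpha p+bS(x,p),\xi\rangle+O\big(r^3(r+\alpha)+r^2e^{-ct}\big).$$

By (5), the last estimate also reads

$$\partial\langle V,\xi\rangle=r^2\langle V-bS(z),\xi\rangle+O\big(r^2(r+\alpha)+re^{-ct}\big).\tag{7}$$

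**Proposition 3.4.** *There are $0<u_-<u_+$ and $\eta_0>0$ such that, if $\eta\le\eta_0$, $\|Y(0)\|\le1$ and $\frac12\le\|V(0)\|\le2$, then $u_-\le\|V(t)\|\le u_+$ for all $t$.*

#### 3.1.3 Proof of Theorem 3.1

Let $\mathsf I'$ be the open set of initializations for which $\|y\|<\|p\|<\eta_0$ at some time. Restart the clock at such a time, with $r_0=\|p\|$. Proposition 3.4 and Lemma 3.3 give $\|p\|\asymp r$ and $y=O(r^2)$. This proves $\mathsf I'\subset\mathsf I$ and items 1 and 2. By Lemma 3.3(2), the accumulation points of $z(t)$ form a $\phi$-invariant subset of $\{u_-\le\|V\|\le u_+\}$, which gives item 3.

Now start from a state with $\|p\|+\|y\|\le\varepsilon$, where $\varepsilon$ is small. As long as $\|p\|\le\|y\|$, (3) gives $\partial x=O(\|y\|)$ and $\partial y=(B_x+O(\|y\|))y$. Thus $\|y(t)\|\le C_0\varepsilon e^{-ct}$ by (4). If the inequality $\|p\|\le\|y\|$ ever fails, the initial state therefore lies in $\mathsf I'$.

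Let $\mathsf X$ be the closed set of such states for which it never fails. Their trajectories satisfy $\|p\|+\|y\|\le2C_0\varepsilon e^{-ct}$. Hence $\mathsf I$ contains a neighborhood of $M\times\{0\}$, and so it is open. Every trajectory from $\mathsf I\setminus\mathsf I'$ eventually stays in $\mathsf X$, so it remains to show that $\mathsf X$ is null.

Take two trajectories from $\mathsf X$ with the same $x(0)$ and $y(0)$. Denote their differences by $\Delta$, and put
$$N=\|\Delta x\|+\|\Delta p\|+\|\Delta y\|,\qquad Q(t)=\varepsilon\int_0^te^{-cs}N(s)\,\mathrm ds.$$
By (3), each of $\partial\Delta x-\Delta p$, $\partial\Delta p$ and $\partial\Delta y-B_x\Delta y$ is $O(\varepsilon e^{-ct}N)$. With (4), this gives

$$\|\Delta p(t)-\Delta p(0)\|\le CQ(t),\qquad N(t)\le C(1+t)\big(\|\Delta p(0)\|+Q(t)\big).$$

Inserting the second bound in the definition of $Q$ yields $Q=O(\varepsilon\|\Delta p(0)\|)$. For small $\varepsilon$ we obtain $\|\Delta p(t)\|\ge\frac12\|\Delta p(0)\|$ for all $t$. Since $\Delta p(t)\to0$, we must have $\Delta p(0)=0$. So $\mathsf X$ has at most one point above each $(x,y)$, and it is null by Fubini's theorem. ∎

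### 3.2 Further Analysis: Spirals and Strict Saddles

We first consider manifolds with parallel second fundamental form, that is, the extrinsically symmetric submanifolds of [13]. Examples are products of spheres, and $SO(n)$ for the loss $\|U^\top U-I\|^2$. A typical geodesic of such a manifold may be dense in a torus. The dynamics nevertheless selects round circles, and travels them at the angular velocity $(2bt)^{-1/2}$, whatever their radius.

**Theorem 3.5.** *Let $\alpha=0$ and $\nabla\mathrm{II}=0$. For every initialization in $\mathsf I'$ there are round circles $\Gamma_t:\mathbb R/2\pi\mathbb Z\to M$, parametrized by angle and with radii bounded below, such that for every $T>0$,*
$$\sup_{t\le s\le t+T\sqrt t}\big\|\theta(s)-\Gamma_t\big(\sqrt{2s/b}\big)\big\|\xrightarrow[t\to\infty]{}0 .$$

*Proof.* In a parallel orthonormal frame, $K$ is a fixed quartic form on $\mathbb R^d$. Let $\Phi=\frac b4K-\frac12\|\cdot\|^2$. In this frame, (7) reads $\partial V=-r^2\nabla\Phi(V)+O(r^3)$, so
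$$\partial\,\Phi(V)=-r^2\|\nabla\Phi(V)\|^2+O(r^3).$$
As $V$ is bounded and $\int r^3<\infty$, we get $\int r^2\|\nabla\Phi(V)\|^2<\infty$. Since $\int r^2=\infty$ and $\partial\nabla\Phi(V)=O(r^2)$, it follows that $\nabla\Phi(V)\to0$.

Thus $bS(z)=V$ on the invariant set of accumulation points of $z(t)$. A geodesic $\Gamma$ issued from this set satisfies $\Gamma''=\mathrm{II}(\Gamma',\Gamma')$. Because $\nabla\mathrm{II}=0$, it also satisfies $\Gamma'''=-S(\Gamma,\Gamma')=-\Gamma'/b$. Having constant speed, it is a round circle with angular velocity $b^{-1/2}$ and radius at least $\sqrt b\,u_-$. We conclude by applying Lemma 3.3(2) and taking an accumulation point closest to $z(t)$. ∎

Non-convergence also changes the meaning of saddle avoidance. The results of [3, 7, 20] exclude strict saddles as limits. For $\alpha=0$, they can still make up most of the accumulation points.

**Theorem 3.6.** *Consider DIN with $\alpha=0$ and any $\beta>0$, and let $0<\varepsilon<1$. There is a coercive polynomial on $\mathbb R^3$ with a circle of critical points such that:*

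- *strict saddles occupy a proportion at least $1-\varepsilon$ of the circle;*
- *from a non-empty open set of initializations, $\theta$ approaches the circle and its time averages converge to the uniform measure on it.*

*Proof.* Let $\Sigma(\lambda)$ be the largest real part of an eigenvalue of
$$B(\lambda)=\begin{pmatrix}-\beta\lambda&1\\-\lambda&0\end{pmatrix}.$$
The function $\Sigma$ is continuous, vanishes at $0$, and is negative for $\lambda>0$. On the unit circle $M\subset\mathbb R^2$, take a non-zero continuous function $q_0\ge0$ supported on an arc of proportion $\varepsilon$. Subtract a small constant and approximate by a polynomial $q$. Then $q<0$ off the arc, and $\Sigma\circ q$ has mean $-4\omega<0$ on $M$. For $\theta=(\theta',\theta_3)$, set

$$\mathcal J(\theta)=\mathcal J_0(\theta')+\tfrac12q(\theta')\theta_3^2+\theta_3^4,\qquad\mathcal J_0(\theta')=(\|\theta'\|^2-1)^2(1+\|\theta'\|^2)^{\deg q}.$$

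This polynomial is coercive. The points of $M\times\{0\}$ are critical, and they are strict saddles where $q<0$.

The first two coordinates follow DIN for $\mathcal J_0$, with a forcing $O(\theta_3^2)$. Start them with $r_0$ small, $\|Y\|<1$ and $\frac12<\|V\|<2$. As long as $\theta_3^2\le r^4$, the forcing is absorbed by the error terms in the proofs of Lemma 3.3 and Proposition 3.4. So $x$ turns around $M$. Each lap lasts $O(1/r)$, and during a lap the speed is constant up to a factor $1+O(r)$.

The pair $\Theta=(\theta_3,v_3)$ solves $\dot\Theta=B(q(\theta')+4\theta_3^2)\Theta$. By Schur triangularization, $\|e^{sB(\lambda)}\|\le C(1+s)e^{s\Sigma(\lambda)}$ for bounded $\lambda$. Freeze the coefficients on intervals of a fixed large length. For small $r_0$ this gives

$$\|\Theta(t)\|\le C\|\Theta(0)\|\exp\int_0^t\big(\Sigma(q(x(s)))+2\omega\big)\,\mathrm ds.$$

On each complete lap the integrand has average at most $-\omega$, and the incomplete lap lasts $O(r_0^{-1}+\sqrt t)$. Hence $\|\Theta(t)\|\le C(r_0)\|\Theta(0)\|e^{-\omega t/2}$. If $\Theta(0)$ is small enough, this implies $\theta_3^2\le r^4/2$, so all the estimates hold forever. The time averages converge because the laps become uniform and last $o(t)$. ∎

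## 4 Asymptotic Distribution of DIN and INNA

### 4.1 The Limit is Uniformly Distributed

The geodesic flow is *Anosov* if the tangent bundle of the unit sphere bundle $T^1M$ splits invariantly into the flow direction, a uniformly contracted bundle and a uniformly expanded bundle $E^u$, the last two of dimension $d-1\ge1$. This holds when $M$ has negative sectional curvature [2]. Let $\nu_M$ be the normalized Riemannian volume of $M$. Let $\overline K>0$ be the mean of $K$ for the Liouville measure on $T^1M$.

**Theorem 4.1.** *Assume that the geodesic flow of $M$ is Anosov. Then the following holds for both DIN and INNA.*

1. *Let $(\theta_0,v_0)$ have a fixed absolutely continuous law carried by $\mathsf I$. As $\alpha\to0^+$, the probability that $\theta_\infty=\lim_{t\to\infty}\theta(t)$ exists and lies in $M$ tends to one, and*
$$\operatorname{Law}(\theta_\infty)\longrightarrow\nu_M\quad\text{weakly}.$$
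*The law of $\theta(t)$ also tends to $\nu_M$ as $(\alpha,t)\to(0,\infty)$ with $\alpha\ge0$.*

2. *Let $\alpha=0$. For almost every initialization in $\mathsf I$ and every continuous function $h$,*
$$\frac1t\int_0^th(\theta(s))\,\mathrm ds\longrightarrow\int_Mh\,\mathrm d\nu_M,\qquad t\,\|v(t)\|^2\longrightarrow\frac1{2(\beta-\gamma)\overline K}.$$

**Remark 4.2 (Comments on Theorem 4.1).**

- The limit law does not depend on the initial law, however concentrated, nor on $\beta$, $\gamma$ or $H_x$. In contrast with [14, 17], flat minimizers are not favored.
- One may fix the law of $(\theta_0,\psi_0)$ instead, since the laws of $(\theta_0,v_0)$ then converge in total variation as $\alpha\to0$.
- By Nash's embedding theorem, every closed negatively curved manifold occurs, with $\mathcal J=\operatorname{dist}(\cdot,M)^2$ near $M$. There are also Anosov surfaces in $\mathbb R^3$ [11]. The Anosov property is open, so approximating their equation by a polynomial $q$ gives examples with $\mathcal J=q^2$ near $M$; compare [16].
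- Some hypothesis on $M$ is needed. For a radial loss the trajectory stays in the span of $\theta_0$ and $v_0$, so equidistribution fails on spheres of dimension at least two.

### 4.2 Loss of Memory

The idea is to cut a trajectory into blocks, each of which is a small perturbation of the time-$T$ map of the geodesic flow. Let

$$\mathsf A=\{z\in TM:u_-\le\|V\|\le u_+\},\qquad\mathsf Q=\{(z,Y)\in\mathcal E:z\in\mathsf A,\ \|Y\|\le1\}.$$

Set $f(z,Y)=(\phi_T(z),0)$, where $T$ is a large constant fixed in Appendix B. A smooth map $F:\mathsf Q\to\mathcal E$ is *$\delta$-close* if $\|F-f\|_{C^2}\le\delta$.

Let $t_0=0$, and let $t_{j+1}$ be the first time, if any, at which $\tau(t_{j+1})-\tau(t_j)\ge T$. These times do not depend on the state. The *block map* $F_j$ sends the state $(z,Y)$ at time $t_j$ to the state at time $t_{j+1}$.

**Lemma 4.3.** *For every $\delta>0$, the map $F_j$ is $\delta$-close as soon as $r(t_j)+\alpha$ is small enough.*

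Extend $E^u$ to $\mathsf A$ by scaling. Let $E^{cs}$ be the sum of the contracted, flow and radial directions. Write tangent vectors to $\mathcal E$ as $(\zeta^u+\zeta^{cs},\upsilon)$, where $\upsilon$ is the variation of $Y$, and define the cones
$$\mathcal C_\kappa=\{\|\zeta^{cs}\|+\|\upsilon\|\le\kappa\|\zeta^u\|\}.$$

A *pair* $(D,\rho)$ consists of an immersed compact $(d-1)$-disc $D$ in $\mathsf Q$, tangent to $\mathcal C_1$, and a non-zero $C^1$ density $\rho\ge0$ supported in the interior of $D$. Its image under a map is given by pushing forward the measure. We put
$$\operatorname{var}\rho=\int_D\|\nabla\rho\|\Big/\int_D\rho .$$
The pair is *standard* if the second fundamental form of $D$ in $\mathcal E$ is bounded by $C_1$, the support of $\rho$ is at intrinsic distance at least $1$ from the boundary of $D$, and $\operatorname{var}\rho\le C_2$.

In the next two lemmas, the successive images of $D$ are assumed to stay in $\mathsf Q$.

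**Lemma 4.4.** *One can choose $T,C_1,C_2$ and $\delta_0>0$ with the following properties. A $\delta_0$-close map sends standard pairs to standard pairs with $\operatorname{var}\le C_2-1$. Every pair becomes standard after a number of $\delta_0$-close maps that depends only on the pair.*

Call a continuous function on $\mathsf A$ *centered* if it has zero Liouville mean on each level set of $\|V\|$. We also view it as a function on $\mathsf Q$.

**Lemma 4.5.** *Let $\varphi$ be centered and $\varepsilon>0$. There are $m$ and $\delta\le\delta_0$ such that, for every standard pair and every composition $F$ of at least $m$ maps that are $\delta$-close,*
$$\Big|\int_D(\varphi\circ F)\,\rho\Big|\le\varepsilon\int_D\rho .$$
*The same $m$ and $\delta$ can be used for all $\varphi$ in a compact family.*

These three lemmas are proved in Appendix B.

### 4.3 Proof of Theorem 4.1

**Entering the rescaled regime.** Fix $\delta\le\delta_0$ and a point of $\mathsf I'$. Along its trajectory for $\alpha=0$, both $\|p\|$ and $\|y\|/\|p\|$ tend to zero. Restart the clock at a late time, with $r_0$ equal to the value of $\|p\|$ at that time. Use the same time and the same $r_0$ for nearby initializations and small $\alpha$. Let $\Psi_\alpha$ be the map sending an initialization to its state $(z,Y)$ at that time.

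The map $\Psi_0$ is a diffeomorphism from a neighborhood $\mathsf U$ of our point onto a coordinate box $\Omega$, on which $\frac12<\|V\|<2$ and $Y$ is small. At $Y=0$, the space $E^u\times\{0\}$ is tangent to $\mathcal E$ and lies strictly inside $\mathcal C_1$. We can therefore choose the box so that it is smoothly foliated by discs tangent to $\mathcal C_1$.

For small $\alpha$, all trajectories from $\Omega$ stay in $\mathsf Q$, by Lemma 3.3(1) and Proposition 3.4. All block maps are $\delta$-close, by Lemma 4.3. Countably many such sets $\mathsf U$ cover $\mathsf I'$.

**Proof of item 1.** If $\alpha>0$, then $\tau(\infty)<\infty$. By (6), the trajectories from $\Omega$ converge to points of $M$. Hence every point of $\mathsf I'$ gives such a trajectory for all small $\alpha>0$, and the first claim follows by dominated convergence.

For the other claims we allow $t=\infty$ when $\alpha>0$. Let $h$ be bounded and continuous on $\mathbb R^P$, with $\int h\,\mathrm d\nu_M=0$. Let $\varphi_s(z)$ be the value of $h$ at the base point of $\phi_s(z)$. The functions $\varphi_s$, $0\le s\le T+1$, form a compact family of centered functions. Given $\varepsilon>0$, take $m$ and $\delta$ from Lemma 4.5 and perform the construction above. We show that
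$$\limsup_{(\alpha,t)\to(0,\infty)}|\mathbb E\,h(\theta(t))|\le\varepsilon.\tag{8}$$

By countable decomposition and approximation in total variation, we may assume that the initial law $\mu$ is carried by one set $\mathsf U$, and that $(\Psi_0)_*\mu$ has a $C^1$ density with compact support in $\Omega$. Since $\Psi_\alpha\to\Psi_0$ in $C^1$, the laws $(\Psi_\alpha)_*\mu$ converge to $(\Psi_0)_*\mu$ in total variation. We may thus start from the latter. Disintegrating it along the discs and using dominated convergence, we are reduced to a single pair that does not depend on $\alpha$.

Let $t_N$ be the last block time before $t$, and let $s=\tau(t)-\tau(t_N)$. Both $N$ and $s$ are deterministic, and $N\to\infty$ as $(\alpha,t)\to(0,\infty)$. By Lemma 3.3(2) and the bound $r\le1/\tau$,
$$h(\theta(t))=\varphi_s(z(t_N))+o(1)$$
uniformly on the disc. By Lemma 4.4, the pair is standard at time $t_{N-m}$ when $N$ is large. Lemma 4.5 now gives (8).

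**Proof of item 2.** Perform the construction once, with $\delta=\delta_0$. Since $\alpha=0$, Lemma 4.3 shows that $F_j\to f$ in $C^2$. Let $\varphi$ be smooth and centered with $|\varphi|\le1$, let $\varepsilon>0$, and take $m$ from Lemma 4.5.

Fix a pair of mass one on a disc of $\Omega$. Choose $j$ so large that its image at time $t_j$ is standard and that Lemma 4.5 applies to all later blocks. Put $X_i=\varphi(z(t_{j+im}))$.

For small $a\in(0,\min(\varepsilon,\frac12))$, multiplying by $1+a\varphi$ turns a density with $\operatorname{var}\le C_2-1$ into one with $\operatorname{var}\le C_2$. So applying $m$ blocks and then multiplying by $1+a\varphi$ preserves standard pairs. By Lemma 4.5, this operation multiplies the mass by at most $1+a\varepsilon$. By induction,
$$\mathbb E\prod_{i=1}^k(1+aX_i)\le(1+a\varepsilon)^k .$$
By Markov's inequality and the Borel–Cantelli lemma, the product is almost surely at most $e^{2a\varepsilon k}$ for large $k$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we get $\limsup\frac1k\sum_{i\le k}X_i\le3\varepsilon$.

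Apply this to $\pm\varphi$ and to $m$ consecutive values of $j$, and let $\varepsilon\to0$. By Fubini's theorem,
$$\frac1k\sum_{j<k}\varphi(z(t_j))\longrightarrow0\quad\text{almost everywhere in }\mathsf U.$$

Now let $g$ be a smooth function on $T^1M$ with zero mean, extended to $\mathsf A$ by $g(x,V)=g(x,V/\|V\|)$. Take $\varphi=\frac1T\int_0^Tg\circ\phi_s\,\mathrm ds$. Lemma 3.3(2) gives $\int_0^tg(z)\,r=o(\tau(t))$. Since $1/r\sim\tau$, summation by parts gives $\int_0^tg(z)=o(\tau^2)=o(t)$. Using a countable dense family of functions $g$, we conclude that $(x,p/\|p\|)$ equidistributes in $T^1M$. This proves the first limit.

Finally, Theorem 3.1(2) gives $\partial\|p\|^{-2}=2bK(x,p/\|p\|)+o(1)$. Integrating, we find $\|p\|^{-2}\sim2b\overline Kt$, and $\|v\|\sim\|p\|$. ∎

## 5 Conclusion

With little or no viscous damping, DIN and INNA reach a manifold of minimizers and then explore it, in a way governed by the geometry of the manifold alone. In the Anosov case they sample it uniformly. In the symmetric case they follow round circles, and on a critical manifold of mixed type DIN can return to strict saddles forever.

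Theorem 4.1 gives no rate in $\alpha$, and the exponential mixing of [18] may provide one. We also leave open the limit law for geodesic flows that are mixing but not Anosov, and for the non-compact or singular sets of minimizers of neural networks.

# Appendices

## A Proofs for Section 3.1.2

**Derivation of (3).** We have $\nabla\mathcal J(x+n)=H_xn+O(\|n\|^2)$, and $H_xn$ is normal. This gives the linear terms. It remains to find the terms that are quadratic in $p$ at $y=0$, $\alpha=0$.

For DIN, $\dot n=0$ and $\dot v=0$ at such a state. Differentiating the tangent projection gives $\dot p=\mathrm{II}(p,p)=-\dot w$.

For INNA, the next state is $(\theta,v)=(x+\gamma p,p)$. Up to $O(\|p\|^3)$, its coordinates are
$$x^+=x+\gamma p+\tfrac{\gamma^2}2\mathrm{II}(p,p),\quad n^+=-\tfrac{\gamma^2}2\mathrm{II}(p,p),\quad p^+=p+\gamma\mathrm{II}(p,p),\quad w^+=-\gamma\mathrm{II}(p,p).$$

**Proof of (4).** The eigenvalues $\sigma$ of $B_x$ are $-1/\beta$ and the roots of $\sigma^2+\beta\lambda\sigma+\lambda$, where $\lambda>0$ is a normal eigenvalue of $H_x$. They have negative real parts.

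If $\gamma>0$, the numbers $1+\gamma\sigma$ are $1-\gamma/\beta$ and the roots of
$$\chi(X)=X^2-(2-\gamma\beta\lambda)X+1-\gamma b\lambda.$$
They lie in the open unit disc, because $\chi(\pm1)>0$ and $0<\chi(0)<1$.

In both cases the Lyapunov equation provides a Euclidean norm, depending smoothly on $x$, in which $\partial y=B_xy$ contracts uniformly. The contraction persists when $\partial x$ and $E$ are small, and (4) follows by variation of constants. ∎

**Proof of Lemma 3.3.** As long as $\|Y\|\le C_0+1$, (6) gives $\partial x=O(r)$ and $\partial Y=B_xY+O(\eta)$. So (4) yields $\|Y\|\le C_0\|Y(0)\|+O(\eta)$, and the bound $C_0+1$ is never reached.

The solution of $B_xY_*+G_1(z,0,0,0)=0$ is
$$Y_*(z)=-\big(H_x^{-1}\mathrm{II}(V,V),\ (\beta-\tfrac\gamma2)\mathrm{II}(V,V)\big).$$
By (6), the difference $R=Y-rY_*(z)$ satisfies $\partial R=(B_x+O(\eta))R+O(r(r+\alpha))$. For small $\eta$ and $s\le t$, we have $r(s)\le r(t)e^{c(t-s)/4}$. Therefore (4) gives
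$$Y=rY_*(z)+O\big(e^{-ct}+r(r+\alpha)\big),\tag{9}$$
which completes item 1.

For item 2, $\partial z/r$ differs from the geodesic field by $O(r+\alpha+e^{-ct})$. The integral of this error against $r\,\mathrm dt$ over $[s,t]$ is $O_T(r(s)+\alpha)$. The accumulated error of the Euler steps, whose sizes are $\gamma r$, obeys the same bound. Gronwall's inequality in the clock $\tau$ concludes.

For item 3, put $\varepsilon_t=r^3(r+\alpha)+r^2e^{-ct}$, and note that $\|y\|^2=O(\varepsilon_t)$. Since $\langle p,\xi\rangle=\langle v,\xi\rangle$,
$$\partial\langle p,\xi\rangle=\langle\partial v,\xi\rangle+\langle v+\gamma\partial v,\partial\xi\rangle .$$
The first term is $-\alpha\langle p,\xi\rangle+O(\varepsilon_t)$. We split the second into normal and tangent parts at $x$.

Along a geodesic $\Gamma$, a parallel field satisfies $\xi'=\mathrm{II}(\Gamma',\xi)$. It also satisfies $\langle\xi'',e\rangle=-\langle\mathrm{II}(\Gamma',\xi),\mathrm{II}(\Gamma',e)\rangle$ for tangent vectors $e$. As $\partial x=p+O(r^2)$, Taylor's formula gives
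$$(\partial\xi)^\perp=\mathrm{II}(p,\xi)+O(r^2),\qquad\langle p,\partial\xi\rangle=-\tfrac\gamma2\langle S(x,p),\xi\rangle+O(r^4).$$
The tangent part of $v+\gamma\partial v$ is $(1-\gamma\alpha)p+O(\varepsilon_t)$. By (9), its normal part is
$$w-\gamma H_xn+O(\varepsilon_t/r)=-\big(\beta-\tfrac{3\gamma}2\big)\mathrm{II}(p,p)+O(\varepsilon_t/r).$$
The second term is therefore $-(\beta-\frac{3\gamma}2+\frac\gamma2)\langle S(x,p),\xi\rangle+O(\varepsilon_t)$, as claimed. ∎

**Proof of Proposition 3.4.** A geodesic longer than the Euclidean diameter of $M$ is not a segment, so $K$ does not vanish identically along it. By compactness and homogeneity, there are $k_0,k_1,u_0>0$ such that $K(z)\le k_1\|V\|^4$ for all $z$, and
$$\int_0^1K(\phi_\tau z)\,\mathrm d\tau\ge k_0\|V\|^4\quad\text{when }\|V\|\ge u_0.$$
Choose $u_+\ge\max(8,4u_0)$ such that $2u^2-\frac14bk_0u^4\le-1$ for $u\ge u_+/4$. Choose $u_-\le1/8$ such that $bk_1(4u_-)^2\le\frac12$. We use Lemma 3.3 with $A=u_+$.

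Cut the time axis into intervals of $\tau$-length between $1$ and $2$, except for a possibly shorter last interval when $\alpha>0$. By Lemma 3.3(2), $\|V\|$ varies by $O(\eta)$ on each of them.

Consider an interval $[s,t]$ that is neither the first nor one of the last two. Then $r(t)\ge\alpha$, because $\tau(\infty)-\tau(t)\ge1$. Also $r(s)-r(t)\le2(\alpha+r(s)^2)$, so $r(s)\le4r(t)$. Moreover $s\ge1/r_0$, which for small $\eta$ implies $e^{-ct'}\le r(t')^2$ for all $t'\ge s$. Summing (7) over a parallel orthonormal frame, we get
$$\|V(t)\|^2-\|V(s)\|^2=2\int_s^tr^2\big(\|V\|^2-bK(z)+O(\eta)\big).$$

Let $u=\|V(s)\|$. If $u_-\le u\le4u_-$, the integrand is positive for small $\eta$. If $u\ge u_+/4$, Lemma 3.3(2) bounds the right-hand side by
$$2r(s)\big(2u^2-\tfrac14bk_0u^4+O(\eta)\big)<0.$$
At most three intervals were excluded. By induction, $\|V\|$ stays within $O(\eta)$ of $[4u_-,u_+/4]$. ∎

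## B Proofs for Section 4.2

**Proof of Lemma 4.3.** Restart the clock at $t_j$, so that $\eta=r(t_j)+\alpha$. The block lasts at least $T/\eta$, so Lemma 3.3 gives $F_j\to f$ uniformly on $\mathsf Q$ as $\eta\to0$. By interpolation, it suffices to bound $F_j$ in $C^3$.

Extend the coefficients of (6) smoothly to a neighborhood of $\mathcal E$. Let $(\zeta,\upsilon)$ be a derivative of $(z,Y)$ of order at most three with respect to the initial state, in a chart. Assume by induction that the derivatives of lower order are bounded. Differentiating (6) gives
$$\partial\zeta=r\,O(1+\|\zeta\|+\|\upsilon\|),\qquad\partial\upsilon=(B_x+O(\eta))\upsilon+O(1+\|\zeta\|).$$
By (4), $\|\upsilon(t)\|\le C(1+\sup_{s\le t}\|\zeta(s)\|)$. Since $\int r\le T+1$ on the block, Gronwall's inequality bounds $\zeta$, and hence $\upsilon$. ∎

**Proof of Lemma 4.4.** The map $D\phi_T$ expands $E^u$ exponentially in $T$, and has norm $O(1+T)$ on $E^{cs}$. We can thus fix $T$ large, and then $\delta_0$ small, so that for some $\Lambda\ge2$ every $\delta$-close map $F$ with $\delta\le\delta_0$ has the following properties.

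- (a) For $\kappa\le1$, $DF\,\mathcal C_\kappa\subset\mathcal C_{\kappa/2+o(1)}$, where the term $o(1)$ is at most $\frac12$ and tends to zero with $\delta$.
- (b) $\|DF\xi\|\ge\Lambda\|\xi\|$ for $\xi\in\mathcal C_1$.
- (c) For every $(d-1)$-plane $E\subset\mathcal C_1$ and every $\xi$, $\ \operatorname{dist}(DF\xi,DF\,E)\le\frac12\Lambda^2\|\xi\|$.

For (c), subtract from $\xi$ the vector of $E$ with the same $E^u$ component. The image of the difference has norm $O(1+T)\|\xi\|$, whereas $\Lambda$ is exponentially large in $T$.

The second fundamental form of $F(D)$, evaluated at $(DF\xi,DF\xi)$, is the normal part of $\nabla DF(\xi,\xi)+DF\,\mathrm{II}_D(\xi,\xi)$. By (b) and (c),
$$\|\mathrm{II}_{F(D)}\|\le\tfrac12\|\mathrm{II}_D\|+C.$$
With $C_1=4C$, the bound $C_1$ is preserved and is eventually reached. By (b), the distance from the support to the boundary at least doubles at each step.

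When $\|\mathrm{II}_D\|\le C_1$, the gradient of the logarithm of the Jacobian of $F|_D$ is bounded by a constant $C'$. A change of variables and (b) then give
$$\operatorname{var}(F_*\rho)\le\tfrac12\operatorname{var}\rho+C'.$$
For a general pair, the same inequality holds with a larger constant until the bound $C_1$ is reached. We conclude by taking $C_2=4C'+2$. ∎

**Proof of Lemma 4.5.** We use two classical facts about Anosov geodesic flows [2, 18]. The Liouville measure is mixing. The weak-stable foliation is absolutely continuous, and the Jacobians of its holonomies between nearby unstable discs tend to one as the discs approach each other.

It suffices to treat exactly $m$ maps, by Lemma 4.4, and a single function $\varphi$, by taking a finite net of the family. We may assume $|\varphi|\le1$.

*Step 1: averaging over balls.* On a standard pair, intrinsic balls of small radius $\ell$ near the support are graphs with bounded second derivatives. Their volume is Euclidean up to a factor $1+O(\ell)$. Let $|h|\le1$, and let $h_\ell(q)$ be the mean of $h$ on the ball of radius $\ell$ around $q$. By Fubini's theorem and the Poincaré inequality,
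$$\Big|\int_D(h-h_\ell)\rho\Big|\le C\ell\int_D\rho+\frac C{\ell^{d-1}}\iint_{\operatorname{dist}(q,q')<\ell}|\rho(q)-\rho(q')|\le C\ell(1+C_2)\int_D\rho .$$
We fix $\ell$ so that the right-hand side is at most $\frac\varepsilon4\int_D\rho$.

*Step 2: unstable balls.* For $z\in\mathsf A$, take the normalized volume of the unstable ball of radius $\ell$ around $z$, and rescale it to a measure $\mu_z$ on $T^1M$. Let $\varphi^z$ be the corresponding rescaling of $\varphi$, and set $g_s(z)=\int\varphi^z\circ\phi_s\,\mathrm d\mu_z$. We claim that $g_s\to0$ uniformly as $s\to\infty$.

Two points at distance $\sigma$ on a local weak-stable leaf remain $O(\sigma)$-close for all $s\ge0$. By absolute continuity, $\mu_z$ is the projection, along weak-stable discs of radius $\sigma$, of a probability measure that is absolutely continuous with respect to the Liouville measure. Applying mixing to this measure and letting $\sigma\to0$ gives $g_s(z)\to0$ for each $z$.

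If $z'$ is close to $z$, the holonomy moves points by a small amount and sends $\mu_{z'}$ to a measure close to $\mu_z$ in total variation. The family $(g_s)_{s\ge0}$ is therefore equicontinuous, which proves the claim. We fix $m_2$ so that the mean of $h=\varphi\circ\phi_{m_2T}$ on every unstable ball of radius $\ell$ is at most $\varepsilon/4$ in absolute value.

*Step 3: narrow cones.* There is $\kappa>0$ such that $|h_\ell|\le\varepsilon/2$ on the support of every standard pair tangent to $\mathcal C_\kappa$. Otherwise, the curvature bound and the Arzelà–Ascoli theorem would give a sequence of violating balls converging in $C^1$ to a ball tangent to $\mathcal C_0$. On the limit ball $Y$ is constant, and its projection to $\mathsf A$ is an unstable ball of radius $\ell$. This contradicts Step 2.

*Step 4: conclusion.* By (a), there is $m_1$ such that, for small $\delta$, any $m_1$ maps send a standard pair to a standard pair tangent to $\mathcal C_\kappa$. For smaller $\delta$, the function $\varphi$ composed with the next $m_2$ maps differs from $h$ by at most $\varepsilon/4$. Steps 1 and 3 then give the lemma with $m=m_1+m_2$. ∎
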